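# Slow Adaptation Causes Finite-Time Escape in a Prescribed Performance Controller for Second Order Networks, with a Sharp Hardy Threshold for a Single Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim's distributed adaptive prescribed performance controller is studied for scalar second order agents with a common symmetric funnel. We ask whether one fixed feedback gain can keep every solution inside the funnel for all time. The answer depends on the normalized adaptation gain $\gamma$ of the estimate that multiplies the state norm. If $\gamma\le1$ at every follower, then no feedback gain works, on any graph rooted at the leader. An open set of solutions bounces between the two funnel boundaries and ceases to exist in finite time, even with a resting leader and no uncertainty. If $\gamma>1$ and there is a single follower, then every sufficiently large feedback gain works, for unknown dynamics of linear growth and a leader with bounded position, velocity and acceleration. The threshold $1$ is the best constant in a Hardy inequality.

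## I. Introduction

Vehicle teams and mobile sensors often have to follow a leader using only information from their neighbors. When the agents' dynamics are unknown, a common design combines feedback of the neighborhood error with a gradient update and a leakage term [2], [3]. The difficulties of such updates on digraphs are discussed in [4].

Prescribed performance control [5] adds a transient requirement: each error must stay in a shrinking funnel. A logarithmic transformation turns this constraint into a boundedness problem. The method was combined with distributed adaptation for first order agents in [6], and for high order agents with bounded neural basis functions in [7]. Hashim [1] treats high order agents using the unbounded regressor $\|x_i\|_\infty$ known from $\mathcal L_1$ adaptive control [8].

Other designs avoid parameter estimates by placing barriers on auxiliary errors that contain derivatives [9], [10]. Recent high order results include [11], [12]. The controller of [1] has a barrier on the output error only, so it accepts every initial velocity. This raises a question that we have not found in the literature: *how fast must this controller adapt for its performance guarantee to be true?*

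No lower bound on the adaptation gain appears in [1]. Familiar failures of adaptive schemes come from unmodeled dynamics [13] or, in prescribed performance control, from disturbances and approximation errors [14]. The failure found here needs none of these. For scalar second order agents with a common symmetric funnel, we prove the following.

1. Every graph rooted at the leader has an agent at which a normalized adaptation gain $\gamma\le1$ causes finite-time escape, whatever the other gains are. For large feedback gains, it suffices to start at time zero with zero errors, zero estimates and one large velocity (Theorem 1).
2. For a single follower with dynamics of linear growth, $\gamma>1$ and a large feedback gain keep the error in the funnel from every initial state (Theorem 2). Hence the constant $1$ is sharp.

The first result disproves the global performance guarantee asserted in [1]. The constant comes from a linear equation studied by Nehari [15] and Hille [16] in the theory of univalent functions.

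Section II fixes notation. Sections III and IV describe the agents and the funnel. Section V gives the controller, the theorems and their proofs. Section VI contains two examples, and Section VII concludes.

## II. Mathematical Notation and Basic Graph Theory

### A. Notation

The letter $C$ denotes a positive constant that may change between occurrences, and $O(y)$ is a quantity bounded in absolute value by $Cy$. We write $y\asymp z$ if $y=O(z)$ and $z=O(y)$. The function $\operatorname{sat}$ is the projection onto $[-1,1]$.

We use Nagumo's theorem [17]: a closed set is forward invariant under a locally Lipschitz vector field that lies in the tangent cone of the set at each boundary point.

### B. Basic Graph Theory

Node $0$ is the leader and nodes $1,\dots,N$ are followers. The weight $a_{ij}\ge0$ is positive when $i$ receives information from $j$, and $a_{ii}=0$. Every follower is assumed reachable from the leader. Put

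$$h_i=\sum_{j=0}^Na_{ij},\qquad H=\operatorname{diag}(h_i)-[a_{ij}]_{i,j=1}^N .$$

Then $H$ is a nonsingular M-matrix, so $H^{-1}\mathbf 1$ has positive entries.

Call follower $i$ **free** if $a_{ji}<h_i$ for every follower $j$. A free follower always exists. Otherwise we could choose for each $i$ some $j$ with $h_j\ge a_{ji}\ge h_i$. Iterating gives a cycle on which all these inequalities are equalities. The agents on that cycle listen only to each other, contrary to reachability.

## III. Problem Formulation

The followers and their neighborhood errors are

$$\dot x_i=v_i,\qquad \dot v_i=f_i(t,x_i,v_i)+u_i,\qquad e_i=\sum_{j=0}^Na_{ij}(x_i-x_j), \tag{1}$$

with scalar $x_i$, $v_i$ and $u_i$. Constants $f_M,X\ge0$ are fixed.

**Assumption 1.** Each $f_i$ is continuous, is locally Lipschitz in $(x_i,v_i)$, and satisfies $|f_i|\le f_M(1+|x_i|+|v_i|)$. The leader $x_0$ is $C^2$, and $x_0$, $v_0=\dot x_0$ and $\ddot x_0$ are bounded by $X$ in absolute value.

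## IV. Prescribed Performance

The requirement is $|e_i(t)|<\rho(t)$, where

$$\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty,\qquad \rho_0\ge\rho_\infty>0,\quad l>0 .$$

For $\lambda>0$, define

$$\xi_i=\frac{e_i}{\rho},\quad \varepsilon_i=\frac12\ln\frac{1+\xi_i}{1-\xi_i},\quad R_i=\frac{h_i\cosh^2\varepsilon_i}{\rho},\quad E_i=\dot\varepsilon_i+\lambda\varepsilon_i .$$

This is the transformation of [1] with equal upper and lower funnel factors, absorbed into $\rho$. We have $\xi_i=\tanh\varepsilon_i$ and

$$\dot\varepsilon_i=R_iw_i,\qquad w_i=v_i-b_i,\qquad b_i=\frac1{h_i}\Big(\sum_{j=0}^Na_{ij}v_j+\dot\rho\,\xi_i\Big). \tag{2}$$

Thus $w_i$ is the velocity of agent $i$ relative to its funnel.

**Definition 1.** A controller has *guaranteed performance* if, for all plants and leaders satisfying Assumption 1, every $t_0\ge0$, and every initial state with all $|e_i(t_0)|<\rho(t_0)$, the solution exists and stays in the funnel on $[t_0,\infty)$.

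## V. Adaptive Control and the Adaptation Threshold

Let $n_i=\max\{|x_i|,|v_i|\}$. For the agents (1), the controller of [1] is

$$\begin{aligned}
u_i&=-cE_i-\hat\theta_in_i-\hat\omega_i-\lambda w_i,\\
\dot{\hat\theta}_i&=\gamma_iR_in_iE_i-\sigma_i\hat\theta_i,\\
\dot{\hat\omega}_i&=\kappa_iR_iE_i-\bar\sigma_i\hat\omega_i .
\end{aligned} \tag{3}$$

All gains are positive. In the notation of [1], $\gamma_i=m_i\Gamma_{1i}$, $\kappa_i=m_i\Gamma_{2i}$, $\sigma_i=k\Gamma_{1i}$ and $\bar\sigma_i=k\Gamma_{2i}$.

**Theorem 1.** Let $x_0\equiv0$, let follower $1$ be free, and suppose $\gamma_1\le1$. Put

$$B=\frac{\max\{\rho_0,|\dot\rho(0)|\}}{h_1},\qquad c_0=\frac{11B}{\gamma_1}+\frac{\kappa_1}{B}.$$

For every $c>0$ there are constants $t_*$, $V_*$ and $C$ with the following property. One can take $t_*=0$ if $c\ge c_0$ or if $\rho$ is constant.

Let the $f_i$ satisfy Assumption 1, and let $t_0\ge t_*$ and $V\ge V_*$. Start (1), (3) at $t_0$ with $v_1=V$ and with all other states and estimates zero. Then the solution ceases to exist at a time $T\le t_0+C/V$, the velocity $v_1$ is unbounded, and

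$$\limsup_{t\uparrow T}\frac{e_1(t)}{\rho(t)}=1,\qquad \liminf_{t\uparrow T}\frac{e_1(t)}{\rho(t)}=-1 .$$

The same holds for all initial states in a neighborhood of this one.

**Theorem 2.** Let $N=1$ and $\gamma_1>1$. There is $c_*$, depending only on $f_M$, $X$, $h_1$, $\rho$ and the gains other than $c$, such that (3) has guaranteed performance for every $c\ge c_*$.

A single follower is free, so the two theorems give the following.

**Corollary 1.** For $N=1$, some feedback gain $c$ gives (3) guaranteed performance if and only if $\gamma_1>1$.

### A. Closed-Loop Dynamics

From now on, omit the index of agent $1$ and write $\theta=\hat\theta_1$ and $\omega=\hat\omega_1$. By (2) and (3),

$$\begin{aligned}
\dot w&=-cRw-n\theta-\omega+d,\qquad d=f-c\lambda\varepsilon-\lambda w-\dot b,\\
\dot R&=(2\xi Rw-\dot\rho/\rho)R,\qquad \dot\xi=hw/\rho .
\end{aligned} \tag{4}$$

Define

$$P=\frac h\rho\int_0^\varepsilon\cosh^2s\,ds,\qquad \zeta=\omega-\kappa P .$$

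Then $|P|\le R$, $R\asymp1+|P|$, and $P/R\to\pm\frac12$ as $\varepsilon\to\pm\infty$. Moreover,

$$\dot P=R\dot\varepsilon+O(R),\qquad \dot\zeta=-\bar\sigma\zeta+O\big(R(1+|\varepsilon|)\big). \tag{5}$$

**Remark 1 (Origin of the threshold).** At high speed, the leading terms of (3) and (4) give

$$\frac{d^2w}{d\xi^2}+\frac{\gamma}{(1-\xi^2)^2}\,w=0 . \tag{6}$$

The substitution $g=w\cosh\varepsilon$ turns this into $d^2g/d\varepsilon^2=(1-\gamma)g$. Hence (6) has a nontrivial solution with two zeros exactly when $\gamma>1$ [15], [16]. Equivalently, $1$ is the best constant in the Hardy inequality

$$\int_{-1}^1\Big(\frac{d\phi}{d\xi}\Big)^2d\xi\ \ge\ \int_{-1}^1\frac{\phi^2}{(1-\xi^2)^2}\,d\xi,\qquad \phi\in C_c^\infty(-1,1).$$

For $\gamma>1$, the leading terms stop a fast agent within a bounded distance in $\varepsilon$. For $\gamma\le1$ they need not, and the neglected terms decide what happens near the boundary. This remark only motivates the proofs below.

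### B. Proof of Theorem 1

Put $\nu=\sqrt{1-\gamma}$, $\alpha=1-\nu$ and $\beta=1+\nu$. Then $\alpha+\beta=2$ and $\alpha\beta=\gamma$. Constants may depend on the graph, funnel, gains and $f_M$, but not on $t_0$, $V$ or the particular $f_i$.

Negating all states and estimates gives the closed loop for the plants $-f_i(t,-x_i,-v_i)$, which also satisfy Assumption 1. We call this the *mirror image*.

Suppose all initial coordinates except $v_1$ are at most $\delta$ in absolute value. Define

$$M(t)=1+\int_{t_0}^t\big(|w|+R(1+|\varepsilon|)\big)\,ds,\qquad I(t)=\int_{t_0}^tM\,ds\ \ge\ t-t_0 .$$

The first lemma controls the other agents.

**Lemma 1.** For small $\delta$, and as long as $I\le\delta$, every $j\ne1$ satisfies $\varepsilon_j,v_j=O(1)$ and $\hat\theta_j,\hat\omega_j=O(M)$. Also,

$$x_1=\rho\xi/h+O(\delta),\quad b=O(1),\quad \dot b=O(|w|+M),\quad \zeta=O(M),$$

$$b\operatorname{sgn}\xi\ge-|\dot\rho|/h-C\delta .$$

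The constants are independent of $\delta$.

*Proof.* Fix $\bar\xi$ with $\max_ja_{j1}/h<\bar\xi<1$, and put $\bar v=c\operatorname{artanh}\bar\xi+\lambda\rho_0/\min_jh_j+1$. While $|\xi_j|\le\bar\xi$ and $|v_j|\le\bar v$ for all $j\ne1$, we have $b=O(1)$ and $x_j=O(\delta)$. Hence

$$x_1=\rho\xi/h+O(\delta),\qquad \xi_j=-a_{j1}\xi/h+O(\delta).$$

Since $E_j=O(1+|w|)$, integrating (3) gives $\hat\theta_j,\hat\omega_j=O(M)$. Next,

$$\frac d{dt}\Big(v_j+c\varepsilon_j+\frac{\lambda e_j}{h_j}\Big)=f_j-c\lambda\varepsilon_j-n_j\hat\theta_j-\hat\omega_j+\frac{\lambda\dot\rho\,\xi_j}{h_j}=O(M).$$

Thus $v_j=-c\varepsilon_j-\lambda e_j/h_j+O(\delta)$. For small $\delta$, neither provisional bound can be reached.

These formulas also give $v_j\operatorname{sgn}\xi\ge-C\delta$ and $\dot v_j=O(|w|+M)$. The remaining claims follow from (2) and (5). ∎

Set $\Theta=\theta/R$, and let a prime denote $d/d\tau$, where $d\tau=R\,dt$. Under Lemma 1 we have $n=|w|+O(1)$ and

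$$\begin{aligned}
\varepsilon'&=w,\\
w'&=-cw-n\Theta-\kappa P/R+O\big((M+|w|+|\varepsilon|)/R\big),\\
\Theta'&=w(\gamma n-2\xi\Theta)+O\big((n|\varepsilon|+|\Theta|)/R\big).
\end{aligned} \tag{7}$$

Near the upper boundary, the limiting system is

$$\varepsilon'=w,\qquad w'=-cw-n\Theta-W,\qquad \Theta'=w(\gamma n-2\Theta). \tag{8}$$

Here $W=\kappa/2$ and $n=\max\{\ell,|w+b|\}$, with constants $\ell>0$ and $b$. The next lemma shows that this system ejects an incoming agent.

**Lemma 2.** Assume either that $b\ge0$, or that $-B\le b<0$, $\ell\le B$ and $c\ge c_0$. Let a solution of (8) pass through all values $\varepsilon\le0$ with $w>0$ and $\Theta\ge0$. Then $w$ later changes sign, after which $\varepsilon$ decreases to $-\infty$ and

$$|w|\to\infty,\qquad \Theta-|w|\to\infty,\qquad \Theta/|w|\to\beta .$$

*Proof.* While $w>0$, the inequality $\Theta\ge0$ persists and $w'\le-W$. So $w$ vanishes at some point $(\varepsilon^*,\Theta^*)$ and changes sign there.

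Put $s=\varepsilon^*-\varepsilon$, $z=|w|$ and $n_\pm=\max\{\ell,|z\pm b|\}$. The incoming branch (upper sign) and the outgoing branch (lower sign) satisfy

$$\frac{dz}{ds}=\frac{n_\pm\Theta+W}{z}\pm c,\qquad \frac{d\Theta}{ds}=2\Theta-\gamma n_\pm . \tag{9}$$

On the incoming branch, $z$ increases with $s$ and $z\ge cs$. Since $\Theta\ge0$ for all $s$,

$$\Theta(s)\ge\gamma\int_0^\infty e^{-2r}\,n_+\big(z(s+r)\big)\,dr . \tag{10}$$

We claim that on the outgoing branch

$$Y:=\Theta-\alpha z\ge0,\qquad \inf\frac{d\Theta}{ds}>0 . \tag{11}$$

*Case $b\ge0$.* Here $n_+\ge\max\{z,n_-\}$, and $n_+$ is nondecreasing and unbounded. By (10), $2\Theta>\gamma n_+$ on the incoming branch. That branch is therefore the graph of an increasing function $F\in C^1[0,\infty)$ with

$$F_z=\frac{z(2F-\gamma n_+)}{n_+F+W+cz}.$$

Along it, $r=\Theta/z$ satisfies $dr/ds\le-(r-\alpha)(r-\beta)$. If $r<\alpha$ somewhere, then $r$ would eventually become negative. Hence $F(z)\ge\alpha z$.

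At points of this graph, the outgoing vector field gives

$$(\Theta-F(z))'=z(2F-\gamma n_-)-F_z\,(n_-F+W-cz)\ge0 .$$

Also $z'>0$ at $z=0$. By Nagumo's theorem, the outgoing branch stays in $\{z\ge0,\ \Theta\ge F(z)\}$. There $d\Theta/ds\ge2F(z)-\gamma n_+(z)$. This lower bound is continuous, positive, and at least $\alpha^2z-C$. This proves (11).

*Case $b<0$.* Now $|n_\pm-z|\le B$, so (10) gives $\Theta^*\ge\gamma(c-2B)/4>2B$. In the set $\{z\ge0,\ \Theta\ge\Theta^*,\ Y\ge0\}$,

$$\frac{d\Theta}{ds}\ge\alpha(\Theta^*-\beta B)>0 .$$

On its edge $Y=0$ we have $z\ge\Theta^*$, so

$$\frac{dY}{ds}\ge\alpha(c-2B-W/z)>0 .$$

The set is therefore invariant, and (11) follows.

In both cases $c+2b>0$. Since $z'\ge W-cz$, the outgoing branch stays away from $z=0$ after leaving it. There (9) has linear growth, so the branch exists for all $s$, and $\Theta\to\infty$ by (11). Because $\inf_{z>0}n_-/z>0$, (9) then gives $z\to\infty$.

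For large $z$ we have $n_-=z-b$, and hence

$$\frac{dY}{ds}=\Big(\beta+\frac{\alpha b}{z}\Big)Y+\alpha\Big(c+2b-\frac Wz\Big).$$

It follows that $Y\to\infty$. With $r=\Theta/z=\alpha+Y/z$, we obtain

$$\frac d{ds}\ln(r-\alpha)=\beta-(1+o(1))\,r+o(1),$$

so $r\to\beta$. Finally, $\Theta-z$ equals $Y$ if $\nu=0$, and is asymptotic to $\nu z$ if $\nu>0$. ∎

Return to the full system and put

$$g=w\cosh\varepsilon,\qquad G=(\xi w-\Theta)\cosh\varepsilon,\qquad y=G/g=\xi-\Theta/w .$$

Suppose $w\ge1$, $|y|\le3$ and $M\le g$. Dividing (7) by $w$ gives

$$\frac{dw}{d\varepsilon}=-\Theta+O(1),\qquad \frac{d\Theta}{d\varepsilon}=\gamma w-2\xi\Theta+O(1).$$

Hence there is a constant $C_1$ with

$$\Big|\frac{dg}{d\varepsilon}-G\Big|\le C_1\cosh\varepsilon,\qquad \Big|\frac{dG}{d\varepsilon}-\nu^2g\Big|\le C_1\cosh\varepsilon, \tag{12}$$

$$\frac{dy}{d\varepsilon}\le\nu^2-y^2+\frac{4C_1}{w}. \tag{13}$$

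A **launch of size $V$** is a time at which the solution, or its mirror image, satisfies

$$|\varepsilon|\le1,\qquad g=V,\qquad -1\le G\le2V,\qquad M\le\sqrt V .$$

**Lemma 3.** There are $\delta$, $V_0$, $C$ and $t_*$, with $t_*=0$ if $c\ge c_0$ or $\rho$ is constant, such that the following holds for $t_0\ge t_*$. A launch of size $V\ge V_0$ with $I\le\delta/2$ is followed by a launch in the opposite direction, of size

$$V^+\ge\frac{V\ln V}{C}\ge4V .$$

Between them, at most $C/V$ time passes, $I$ increases by at most $C/\sqrt V$, and $\varepsilon$ reaches $\ln V-C$ in the direction of the first launch.

*Proof.* By symmetry, assume $w>0$. We work under the provisional bounds $I<\delta$ and $M<2\sqrt V$. Each of the three phases below lasts $O(1/V)$ and adds $O(\ln^2V)$ to $M$. Thus it adds $O(1/\sqrt V)$ to $I$, and neither bound is reached when $\delta\sqrt V$ is large.

Fix $K\ge2C_1+1$, sufficiently large in terms of $C_1$ and $\nu$.

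*Approach.* Follow the solution while $w\ge K$, $|y|\le3$ and $g\ge V/4$. Integrating (12) gives

$$G\ge-C_2\cosh\varepsilon,\qquad g\ge V-C_2\cosh\varepsilon,$$

where $C_2$ depends only on $C_1$. Since $\cosh\varepsilon\le g/K$, taking $K\ge2C_2$ gives $y\ge-\frac12$ and $g\ge2V/3$.

By (13), $y$ decreases at a fixed positive rate whenever $y\ge(1+\nu)/2$. Thus $y\le2$ throughout. Moreover, once $\varepsilon$ exceeds a fixed constant,

$$\frac\Theta w\ge\frac{1-\nu}4,\qquad \frac{d\ln w}{d\varepsilon}\le-\frac{1-\nu}8 .$$

The phase therefore ends with $w=K$, at a value $\varepsilon=L$ satisfying $\ln V-C\le L\le C\ln V$. The bounds on time and on $M$ follow from

$$\frac{dt}{d\varepsilon}\le\frac{C}{g\cosh\varepsilon},\qquad \frac{dM}{d\varepsilon}\le C(1+|\varepsilon|). \tag{14}$$

*Reflection.* We claim that within a bounded $\tau$-time, during which $w$ and $\Theta$ stay bounded, the pair $(z,\Theta)=(-w,\Theta)$ enters the open set

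$$\mathcal O=\{z+K<\Theta<2z\}.$$

Suppose no choice of constants makes this true. Then there is a sequence of counterexamples in which the allowed bounds tend to infinity, $\delta\to0$ and $\delta\sqrt V\to\infty$. Unless $c\ge c_0$ or $\rho$ is constant, we may also take $t_0\to\infty$.

Pass to a subsequence on which the values of $x_1$ and $b$ at $\varepsilon=L$ converge. By Lemma 1, their limits satisfy $0<\ell\le B$ and $b\ge-B$. Also $b\ge0$ if $t_0\to\infty$ or $\rho$ is constant. So the parameter hypothesis of Lemma 2 holds.

Where $\varepsilon-L$, $w$ and $\Theta$ are bounded, we have $R\ge V^2/C$. There the error terms in (7) tend to zero, as do the $\tau$-derivatives of $x_1$ and $b$. Also $\xi\to1$ and $P/R\to\frac12$.

During the approach, $d\ln w/d\varepsilon$ and $\Theta/w$ are bounded. By the Arzelà–Ascoli theorem, a subsequence of the approaches, shifted by $L$, converges locally uniformly to a solution of (8). This limit has $w\ge K$ and $\Theta\ge0$ for all $\varepsilon\le0$.

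Since $\beta<2$, Lemma 2 shows that its continuation enters $\mathcal O$ in finite $\tau$-time. By continuous dependence, the approximating solutions do so too, with uniform bounds. This contradiction proves the claim.

The reflection ends at $\varepsilon=L_1=L+O(1)$. It lasts $O(V^{-2})$ and adds $O(\ln V)$ to $M$.

*Return.* Pass to the mirror image. Now

$$\varepsilon=-L_1,\qquad w>K,\qquad G\ge K\cosh L_1,\qquad 0<y\le2,\qquad g\ge V/C\ge M .$$

For $\varepsilon\in[-L_1,0]$, (12) gives

$$G\ge(K-C_1)\cosh L_1,\qquad \frac{dg}{d\varepsilon}\ge\cosh L_1 .$$

So $g$ and $w$ increase, and $0<y\le2$ by (13). The conditions for (12) therefore persist up to $\varepsilon=0$, and (14) applies again. At $\varepsilon=0$,

$$V^+=g\ge L_1\cosh L_1\ge V\ln V/C .$$

For large $V$ we also have $M<2\sqrt V\le\sqrt{V^+}$, so this time is a launch. ∎

*Proof of Theorem 1.* The stated initial state has $\varepsilon=0$, $g=V$, $G=0$ and $M=1$. It is a launch, and so is every sufficiently close initial state.

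Iterate Lemma 3. The launch sizes grow by a factor of at least $4$. The increments of $I$ therefore sum to $O(1/\sqrt V)$, which is below $\delta/2$ for large $V$. So the iteration never stops, and its total duration is $O(1/V)$.

The successive excursions of $\varepsilon$ alternate in sign and tend to infinity in size. The speeds at the launches also tend to infinity. ∎

### C. Proof of Theorem 2

Let $N=1$ and $\gamma>1$. The derivative of the usual quadratic Lyapunov function contains a cubic term. We cancel it with a bounded function of a Prüfer angle [18]. The hypothesis $\gamma>1$ enters through

$$S(\varepsilon,\varphi):=\sqrt\gamma+\tanh\varepsilon\,\sin2\varphi\ \ge\ \sqrt\gamma-1>0 .$$

**Lemma 4.** There are $\varepsilon_0>0$ and a bounded smooth function $\Psi$ on $\mathbb R\times[0,\pi]$ such that

$$\Psi_\varepsilon+S\Psi_\varphi=4\tanh\varepsilon\,\sin^2\varphi,\qquad |\Psi_\varepsilon|\le C/\cosh^2\varepsilon . \tag{15}$$

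For $|\varepsilon|\ge\varepsilon_0$ we have $\Psi\ge0$. If in addition $\varepsilon\cos\varphi>0$, then $\Psi\le C\sin^2\varphi$.

*Proof.* Let $\eta$ solve $d\eta/d\phi=1/S(\eta,\phi)$ on $[0,\pi]$, with $\eta(\varphi)=\varepsilon$. Put $J=4\tanh\eta\,\sin^2\phi/S(\eta,\phi)$. Choose a smooth $\mu$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Define

$$\Psi(\varepsilon,\varphi)=\int_0^\varphi J\,d\phi-\mu(\eta(0))\int_0^\pi J\,d\phi .$$

The second term is constant along each curve $\eta$, which gives the equation in (15). Both $\eta-\varepsilon$ and $\partial\eta/\partial\varepsilon$ are uniformly bounded. Also $\partial J/\partial\eta=O(1/\cosh^2\eta)$, and the derivative of $\mu$ has compact support. This gives the estimate in (15).

For large positive $\varepsilon$ we have $\Psi=\int_0^\varphi|J|\,d\phi$. For large negative $\varepsilon$ we have $\Psi=\int_\varphi^\pi|J|\,d\phi$. The last two claims follow from $|J|\le C\sin^2\phi$. ∎

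*Proof of Theorem 2.* Take $c\ge1$. Put $p=\dot\varepsilon=Rw$, and define $A\ge0$ and $\varphi\in[0,\pi]$ by

$$|p|=A\sin\varphi,\qquad \theta=-\sqrt\gamma\,A\cos\varphi .$$

Set

$$U=1+A^2+\kappa P^2+2\zeta P .$$

Steps 1–3 take place in the region

$$U\ge K(1+\zeta^2), \tag{16}$$

where $K\ge\max\{3,4/\kappa\}$ is a new constant chosen in Step 3. In these steps, $C$ and $O(\cdot)$ are independent of $c$ and $K$. We write $O^*$ for a quantity bounded by a constant times $\ln U$, where that constant may depend on $c$.

Since $2|\zeta P|\le\kappa P^2/2+2\zeta^2/\kappa$, (16) implies $U\asymp A^2+R^2$. Put $\mathcal D=Rp^2/U$.

*Step 1: the quadratic part.* For $N=1$, both $x_1$ and $b$ are bounded inside the funnel. Hence $n=|w|+O(1)$ and $|d|\le C(1+|w|+c|\varepsilon|)$. Equations (3)–(5) give

$$\begin{aligned}
\dot p&=-cRp-Rn\theta-R\omega+2\xi p^2+\sqrt U\,O^*,\\
\dot\theta&=\gamma Rnp+\sqrt U\,O^*,\qquad \dot P=Rp+\sqrt U\,O^*,\qquad \dot\zeta=\sqrt U\,O^* .
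\end{aligned} \tag{17}$$

The terms containing $\theta$ and $\omega$ cancel in $\dot U$, leaving

$$\frac d{dt}\ln U=-2c\mathcal D+\frac{4\xi p^3}{U}+O^* . \tag{18}$$

*Step 2: large amplitudes.* Suppose $A\ge R$. Then $\omega=O(A)$ and $|U/A^2-1|\le CR/A$. For $p\ne0$, (17) yields

$$\dot\varphi=pS-\tfrac c2R\sin2\varphi+O(R)+O^* .$$

By (15), $\Psi_\varphi=4\xi\sin^2\varphi/S+O(1/R)$. Therefore

$$\dot\Psi=\frac{4\xi p^3}{A^2}-2c\,\frac{\xi\sin2\varphi}{S}\,\frac{Rp^2}{A^2}+O(\mathcal D)+O^* .$$

We have $\xi\sin2\varphi/S\le\frac12$ and $|p^3/A^2-p^3/U|\le C\mathcal D$. Choose $K_1\ge1$ so that $U/A^2\le\frac32$ whenever $A\ge K_1R$. In that range,

$$-\dot\Psi\le-\frac{4\xi p^3}{U}+\big(\tfrac32c+C\big)\mathcal D+O^* . \tag{19}$$

This also holds at almost every time with $p=0$, because $\dot\varepsilon=\dot\varphi=0$ at almost every such time.

*Step 3: switching the correction on.* Define

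$$q=\ln(U/R^2)-4\xi\operatorname{sat}(w/c).$$

Then $e^q\asymp1+A^2/R^2$. We can therefore fix a constant $K_2$ and a smooth nondecreasing $\chi:\mathbb R\to[0,1]$, both independent of $c$ and $K$, such that:

- $\chi(q)=0$ when $A\le K_1R$;
- $\chi(q)=1$ when $A\ge K_2R$;
- the derivative satisfies $\chi_q\|\Psi\|_\infty\le\frac18$.

Let $\mathcal V=\ln U-\chi(q)\Psi$. Where $\chi<1$ we have $|p|^3/U\le K_2\mathcal D$. So (18) and (19) give

$$\dot{\mathcal V}\le-\big(\tfrac c2-C\big)\mathcal D-\chi_q\Psi\dot q+O^* .$$

Take $c>K_2$. Where $\chi_q\ne0$ we have $|w|\le K_2$, so the saturation is inactive. By (4),

$$\dot q=\frac d{dt}\ln U+\frac{4\xi}{c}(n\theta+\omega)+O^* .$$

Using (18) once more,

$$\dot{\mathcal V}\le-\big(\tfrac c4-C\big)\mathcal D+Q+O^*,\qquad Q=-\frac4c\,\chi_q\Psi\,\xi(n\theta+\omega).$$

It remains to bound $Q$ where $\chi_q\ne0$. There $n=O(1)$, $A\asymp R$ and $|\zeta|\le CR/\sqrt K$.

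If $|\varepsilon|\le\varepsilon_0$, then $Q$ is bounded. If $|\varepsilon|>\varepsilon_0$, then $|P|\asymp R$. Fix $K$ so large that $|\zeta|\le\kappa|P|$ in this case. Then $\xi\omega\ge0$, and $\Psi\ge0$ by Lemma 4. There are two possibilities.

- If $\xi\theta\ge0$, then $Q\le0$.
- If $\xi\theta<0$, then $\varepsilon\cos\varphi>0$, and Lemma 4 gives $Q\le CR\sin^2\varphi\le C\mathcal D$.

Consequently there is $c_*$ such that, for $c\ge c_*$,

$$\dot{\mathcal V}\le O^*\quad\text{almost everywhere in the region (16).} \tag{20}$$

*Step 4: continuation.* Constants may now depend on $c$ and $K$. Put

$$\mathcal Z=\ln\big(K(1+\zeta^2)\big)+\|\Psi\|_\infty .$$

Let $\mathcal W=\max\{\mathcal V,\mathcal Z\}$ in the region (16), and $\mathcal W=\mathcal Z$ outside it. On the boundary of the region, $\mathcal V\le\mathcal Z$. Thus $\mathcal W\ge1$ is locally Lipschitz along solutions. Everywhere,

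$$A^2+R^2+\zeta^2\le Ce^{\mathcal W}. \tag{21}$$

Where $\mathcal W>\mathcal Z$, (20) gives $\dot{\mathcal W}\le C\mathcal W$. Where $\mathcal W=\mathcal Z$, (21) gives $R\le C\sqrt{1+\zeta^2}$ and $|\varepsilon|\le C\mathcal W$. Then (5) gives the same inequality almost everywhere.

By Gronwall's inequality, $\mathcal W(t)\le\mathcal W(t_0)e^{C(t-t_0)}$. By (21), on every bounded time interval the states and estimates stay bounded and $|\xi|$ stays away from $1$. The solution therefore continues for all time. ∎

### D. Design Parameters

**Remark 2 (Relation to [1]).** For a single follower, the gain condition of [1] is met by every large $c$, independently of the state. The proof there concludes that errors starting in the funnel satisfy the performance bound for all time. Theorem 1 contradicts this when $\gamma\le1$. The faulty step treats a remainder $\Delta$ in $\dot E$ as bounded. By (17), that remainder contains $2\xi\dot\varepsilon^2$.

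**Remark 3 (Gains chosen after the initial data).** On every graph considered here, and for all $\gamma_i>0$, a routine high-gain argument handles any prescribed compact set of initial values of $(\varepsilon,E,\hat\theta,\hat\omega)$.

Let $\varpi=H^{-1}\mathbf 1$, and enclose the set in a box

$$|E_i|\le\bar E\varpi_i,\qquad |\varepsilon_i|\le2\bar E\varpi_i/\lambda,\qquad |\hat\theta_i|,|\hat\omega_i|\le\bar\theta .$$

The vector field points inward on the $\varepsilon$-faces. For large $\bar\theta$, leakage makes it point inward on the estimate faces. In the box, $\dot E_i=-cR_i(HE)_i/h_i+O(1)$ uniformly in $c$ and $t$. On the face $E_i=\pm\bar E\varpi_i$ we have $\pm(HE)_i\ge\bar E$. Hence the box is invariant for large $c$.

Theorem 1 shows that this dependence of $c$ on the initial data is unavoidable when a free follower has $\gamma_i\le1$.

## VI. Examples

Both examples are direct applications of the theorems, not numerical simulations.

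**Example 1 (One follower).** Let $\ddot x=u$, $x_0=0$, $h=1$ and $\rho\equiv1$. If $\gamma=1$, then for every $c>0$ a sufficiently large initial velocity causes infinitely many crossings of the funnel in finite time. If $\gamma=1.01$, one fixed $c$ keeps $|x(t)|<1$ forever, for every initial velocity and all initial estimates.

**Example 2 (Undirected ring).** Take five followers on an undirected ring with unit weights, and connect follower $1$ to a leader resting at the origin with weight $1$. Let $\rho_0=5$, $\rho_\infty=0.03$, $l=0.6$ and $\gamma_1=\kappa_1=1$. Then follower $1$ is free, $B=5/3$ and $c_0<19$. Every $c\ge19$ therefore admits finite-time escape from $t_0=0$, however fast the other four followers adapt.

## VII. Conclusion

For scalar second order agents, the controller of [1] needs a minimum adaptation gain that no feedback gain can replace. If a free follower has $\gamma\le1$, an open set of solutions escapes in finite time. For a single follower under Assumption 1, $\gamma>1$ and a large feedback gain restore the performance guarantee.

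Theorem 2 bounds the velocity and the estimates on every finite interval, but does not prove that they are bounded on $[t_0,\infty)$. That question remains open here, as do coupled networks with all $\gamma_i>1$ and agents of order three or more.
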